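\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\tS}{\tilde{\mathbf{\Sigma}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\J}{\mathbf{J}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Estimation of Shortest Path Covariance Matrices:\\ A Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a Gaussian covariance matrix $\bS$ whose entries are a function of distance in a known graph of diameter $D$. Maity and Musco proved that when $\bS$ has rank $r$, it can be estimated to spectral norm error $\epsilon\|\bS\|_2$, with probability $1-\delta$, from $O(\sqrt D)$ entries of each of $O(r^2\log(D/\delta)/\epsilon^2)$ samples.

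We give a short proof of this theorem for the same algorithm. By convexity, the normalized error of the whole matrix is dominated by the error made in estimating the variance of one standard Gaussian. A single Gaussian integral then finishes the argument. No moment estimates, Bernstein inequality or union bound are needed. The proof also removes the dependence on $D$ from the number of samples: $8r^2\ln(2/\delta)/\epsilon^2$ are enough.
\end{abstract}

\section{Introduction}

Suppose that we receive independent samples $\x^{(1)},\ldots,\x^{(n)}\sim\mathcal N(\mathbf 0,\bS)$ and wish to approximate $\bS\in\R^{d\times d}$. If many entries of $\bS$ are known to coincide, most coordinates of the samples need never be observed. The classical example is a Toeplitz matrix, for which $O(\sqrt d)$ coordinates arranged in a \emph{sparse ruler} suffice \cite{Mof68}. Eldar, Li, Musco and Musco \cite{ELMM} gave non-asymptotic guarantees for this method, and recent work treats one-bit measurements \cite{CC26}.

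\subsection{Shortest Path Covariance Matrices}

Maity and Musco \cite{MM20} carried the ruler method over to the following model. Toeplitz matrices are the case in which the graph is a path.

\begin{definition}[Shortest Path Covariance Matrix \cite{MM20}]\label{def:sp}
Let $G$ be a connected unweighted graph on $\{1,\ldots,d\}$, with distance function $\dist$ and diameter $D\ge1$. A shortest path covariance matrix for $G$ is a positive semidefinite matrix of the form $\bS_{i,j}=a_{\dist(i,j)}$, where $a_0,\ldots,a_D\in\R$.
\end{definition}

\subsection{Our Contributions}

As in \cite{ELMM,MM20}, an estimator has two costs. Its \emph{vector sample complexity} (VSC) is the number $n$ of samples. Its \emph{entry sample complexity} (ESC) is the size of the fixed set of coordinates that it observes. Our contribution is a simpler proof of the main result of \cite{MM20} (Theorems 1 and 5 there), in a slightly stronger form.

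\begin{theorem}[Main Theorem -- Informal]\label{thm:intro}
Let $\bS$ be a shortest path covariance matrix of rank $r\le d$. With ESC $O(\sqrt D)$ and VSC $\lceil 8r^2\ln(2/\delta)/\epsilon^2\rceil$, the polynomial time algorithm of \cite{MM20} outputs a matrix $\tS$ that satisfies $\|\tS-\bS\|_2\le\epsilon\|\bS\|_2$ except with probability $\delta$.
\end{theorem}

The VSC in \cite{MM20} is $O(r^2\log(D/\delta)/\epsilon^2)$. Our formal statement, Theorem \ref{thm:main}, also contains the near low-rank extension given in that paper.

\subsection{Our Techniques}

The proof in \cite{MM20} bounds every centered moment of a product of two Gaussians, using Isserlis's theorem and a count of pairings. It then checks the Bernstein condition, deduces that the product is sub-exponential, applies a concentration theorem for sub-exponential sums, and takes a union bound over the $D+1$ distances. We know of no other published proof. One can shorten this one by quoting a tail bound for an entry of the sample covariance, as in \cite{BL08,RWRY11}. That moves the work into the quoted bound, and the union bound and its factor $\log D$ remain.

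We do not bound the tail of any entry. Let $Z$ be the error in estimating the variance of one standard Gaussian from $n$ samples. After scaling, the squared error of each entry is at most a convex combination of two copies of $Z^2$. The normalized squared Frobenius error is an average over entries, so it too is at most a convex combination of copies of $Z^2$. Jensen's inequality now reduces the problem to dimension one, however the copies depend on each other. The only concentration estimate left is the one for $Z$. Every proof must supply such an estimate, since it is a special case of the theorem (Section \ref{sec:lower}).

The individual tools are known. The algorithm, and the route from spectral norm to Frobenius norm, trace and rank, are from \cite{MM20}. Writing a product as a difference of squares is standard in covariance estimation \cite{BL08,RWRY11}. Roosta-Khorasani and Ascher \cite[Theorem 1]{RA15} used convexity in a similar way to remove a logarithm of the rank in trace estimation. The hyperbolic cosine of a Euclidean norm is a classical device for tail bounds \cite{PS86,Pin94}. For the ordinary sample covariance, which reads all coordinates, dimension-free Frobenius bounds are also known; see \cite{PNS23}. What we add is the comparison \eqref{eq:compare} below and the proof that results from it.

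\section{Background and Problem Formulation}

\subsection{Notation and Technical Tools}

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and recall that $\|\cdot\|_2\le\|\cdot\|_F$. For independent standard Gaussians $g_1,\ldots,g_n$, let
\[
Z=\frac1n\sum_{l=1}^n g_l^2-1 .
\]
A \emph{copy} of $Z$ is any random variable with the same distribution. Apart from the inequalities of Jensen and Markov, we need only the following textbook calculation \cite[Chapter 2]{Wai19}.

\begin{fact}\label{fact:mgf}
If $|\theta|\le n/4$, then $\E\cosh(\theta Z)\le e^{2\theta^2/n}$.
\end{fact}
\begin{proof}
Put $\lambda=\theta/n$. The Gaussian integral gives $\E e^{\theta Z}=\big(e^{-\lambda}/\sqrt{1-2\lambda}\big)^n$. This is at most $e^{2n\lambda^2}$, because $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$. Now average the bounds for $\theta$ and $-\theta$.
\end{proof}

\subsection{Shortest Path Covariance Estimation}

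The graph $G$ is given, while the values $a_0,\ldots,a_D$ of Definition \ref{def:sp} are unknown. The estimator fixes a set $R$ of nodes and observes the coordinates in $R$ of $n$ independent samples from $\mathcal N(\mathbf 0,\bS)$. It succeeds if its output $\tS$ satisfies $\|\tS-\bS\|_2\le\epsilon\|\bS\|_2$.

\section{Main Results}

We first recall the ruler and the algorithm of \cite{MM20}. The new analysis is in Section \ref{sec:bound}.

\subsection{Sparse Rulers on Graphs}

Call a set $R$ of nodes a \emph{ruler} for $G$ if each $s\in\{0,\ldots,D\}$ equals $\dist(i,j)$ for some $i,j\in R$. Following \cite{MM20}, we lay the usual two-scale ruler (cf.\ \cite[Claim 2.5]{ELMM}) along a diameter.

\begin{proposition}\label{prop:ruler}
A ruler of size at most $2\lceil\sqrt D\rceil+1$ can be found in polynomial time.
\end{proposition}
\begin{proof}
Breadth-first search from every node finds a shortest path $v_0,\ldots,v_D$ between two nodes at distance $D$. Along it, $\dist(v_b,v_c)=|b-c|$. Let $k=\lceil\sqrt D\rceil$ and
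\[
R=\{v_b:0\le b<k\}\cup\{v_{D-mk}:0\le m\le D/k\},
\]
so that $|R|\le2k+1$. Given $s$, write $D-s=mk+b$ with $0\le b<k$. Then $\dist(v_b,v_{D-mk})=s$.
\end{proof}

\subsection{Shortest Path Covariance Estimation Algorithm}

Algorithm \ref{alg:est} estimates each $a_s$ from one pair of nodes in the ruler. It has ESC $O(\sqrt D)$ and runs in polynomial time. The analysis applies to any ruler and to any choice of pairs made in advance.

\begin{algorithm}[h]
\textbf{Input:} $G$ and the samples $\x^{(1)},\ldots,\x^{(n)}$.\\
Build a ruler $R$ by Proposition \ref{prop:ruler}.\\
\For{$s=0,\ldots,D$}{
Fix $i,j\in R$ at distance $s$, and let $\tilde a_s=\frac1n\sum_{l=1}^n\x^{(l)}_i\x^{(l)}_j$.
}
\textbf{Output:} the $d\times d$ matrix with entries $\tS_{i,j}=\tilde a_{\dist(i,j)}$.
\caption{The Ruler Estimator of Maity and Musco}\label{alg:est}
\end{algorithm}

\subsection{Sample Complexity Bound}\label{sec:bound}

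A positive semidefinite matrix of rank $r$ satisfies $\Tr(\bS)\le r\|\bS\|_2$. We use the rank only through this inequality.

\begin{theorem}[Sample Complexity of Algorithm \ref{alg:est}]\label{thm:main}
Let $\bS$ be a shortest path covariance matrix, and let $r\ge1$ satisfy $\Tr(\bS)\le r\|\bS\|_2$. Let $0<\epsilon\le r$ and $0<\delta<1$. If $n\ge8r^2\ln(2/\delta)/\epsilon^2$, then with probability at least $1-\delta$,
\[
\|\tS-\bS\|_2\le\|\tS-\bS\|_F\le\epsilon\|\bS\|_2 .
\]
\end{theorem}

\begin{proof}
If $a_0=0$, then $\tS=\bS=\mathbf 0$. Otherwise rescale so that $a_0=1$, which gives $d=\Tr(\bS)\le r\|\bS\|_2$. With $W=\|\tS-\bS\|_F/d$ and $t=\epsilon/r\le1$, it suffices to show that $\Prob[W>t]\le\delta$.

Let $i,j$ be the pair used for $\tilde a_s$. For a sample $\x$,
\[
\x_i\x_j=\Big(\frac{\x_i+\x_j}2\Big)^2-\Big(\frac{\x_i-\x_j}2\Big)^2 .
\]
The two terms in parentheses are centered Gaussians with variances $p=(1+a_s)/2$ and $q=(1-a_s)/2$. Averaging over the samples therefore gives $\tilde a_s=p(1+U)-q(1+V)$, where $U$ and $V$ are copies of $Z$ (a term of weight zero is simply omitted). Since $p-q=a_s$ and $p+q=1$, convexity of the square gives
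\begin{equation}\label{eq:entry}
(\tilde a_s-a_s)^2=(pU-qV)^2\le pU^2+qV^2 .
\end{equation}

Average \eqref{eq:entry} over the $d^2$ entries of the matrix. We obtain $W^2\le\sum_m c_mZ_m^2$, where the $Z_m$ are copies of $Z$ and the $c_m\ge0$ are constants that sum to $1$. For any $\theta$, the function $u\mapsto\cosh(\theta\sqrt u)=\sum_{k\ge0}\theta^{2k}u^k/(2k)!$ is nondecreasing and convex on $[0,\infty)$. So by Jensen's inequality,
\begin{equation}\label{eq:compare}
\E\cosh(\theta W)\le\sum_m c_m\,\E\cosh(\theta Z_m)=\E\cosh(\theta Z).
\end{equation}
Take $\theta=nt/4$. By Markov's inequality, \eqref{eq:compare} and Fact \ref{fact:mgf},
\[
\Prob[W>t]\le\frac{\E\cosh(\theta Z)}{\cosh(\theta t)}\le2e^{2\theta^2/n-\theta t}=2e^{-nt^2/8}\le\delta. \qedhere
\]
\end{proof}

Taking $r$ to be the rank proves Theorem \ref{thm:intro}, and $r=d$ gives \cite[Theorem 1]{MM20}. If $\Tr(\bS)\le r_0\|\bS\|_2+\xi\|\bS\|_F$, then $r=r_0+\xi\|\bS\|_F/\|\bS\|_2$ gives the near low-rank bound \cite[Theorem 8]{MM20}. The formal statements in \cite{MM20} measure the error against $\|\tS\|_2$, although the proofs there use $\|\bS\|_2$. That version follows as well.

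\begin{corollary}\label{cor:tilde}
In Theorem \ref{thm:main}, if $\epsilon\le1$ and $n\ge32r^2\ln(2/\delta)/\epsilon^2$, then $\|\tS-\bS\|_2\le\epsilon\|\tS\|_2$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Apply the theorem with $\epsilon/2$. When $\|\tS-\bS\|_2\le\frac\epsilon2\|\bS\|_2$, the triangle inequality gives $\|\bS\|_2\le2\|\tS\|_2$.
\end{proof}

\begin{remark}
Suppose that $\tilde a_s$ is averaged over several pairs at distance $s$. Its squared error is still at most a convex combination of copies of $Z^2$, so Theorem \ref{thm:main} still holds. This covers the Toeplitz estimator of \cite{ELMM} with any ruler. For rank $r$, their Theorem 2.8 gives VSC $O(\min(r^2,d)\log(d/\epsilon\delta)/\epsilon^2)$. We recover the $r^2$ branch with $\ln(2/\delta)$ as the only logarithm, but not the $d$ branch.
\end{remark}

\section{Lower Bound}\label{sec:lower}

This section is not needed for the proof above. It shows that \eqref{eq:compare} can be an equality on every graph, and that the Frobenius error has root mean square of order $\Tr(\bS)/\sqrt n$ for every $\bS$. Both statements concern Algorithm \ref{alg:est} only.

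\begin{proposition}\label{prop:tight}
Let $G$ be any graph as in Definition \ref{def:sp}.
\begin{enumerate}
\item If $\bS$ is the all ones matrix $\J$, then $\tS-\bS=Z\J$ for a copy $Z$.
\item For every shortest path covariance matrix, $\E\|\tS-\bS\|_F^2=\big(\Tr(\bS)^2+\|\bS\|_F^2\big)/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
When $\bS=\J$, all coordinates of $\x^{(l)}$ equal one standard Gaussian $g_l$, which gives the first claim. For the second, we may again take $a_0=1$. The jointly Gaussian variables $\x_i+\x_j$ and $\x_i-\x_j$ are uncorrelated, so $U$ and $V$ in \eqref{eq:entry} are independent. As $\E Z=0$ and $\E Z^2=2/n$, we get $\E(\tilde a_s-a_s)^2=2(p^2+q^2)/n=(1+a_s^2)/n$. Sum this over the entries.
\end{proof}

By the first claim, Theorem \ref{thm:main} for $\bS=\J$ and $r=1$ is exactly the chi-square tail bound $\Prob[|Z|>\epsilon]\le2e^{-n\epsilon^2/8}$ for $\epsilon\le1$.

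\begin{remark}[Large $\epsilon$]
Theorem 5 of \cite{MM20} is worded for all $\epsilon>0$, but an upper limit on $\epsilon$ is implicit. To see this, fix $G$, take $\bS=\J$ and $\delta=e^{-\epsilon^2}$, and let $\epsilon\to\infty$. The stated $n$ stays bounded. The algorithm fails when $Z>\epsilon$ or, if the error is measured against $\|\tS\|_2$, when $1+Z<1/(1+\epsilon)$. Each event has probability at least $e^{-O(\epsilon)}$, which exceeds $\delta$.

For $\epsilon>r$, the argument of \cite{MM20} actually gives error $\epsilon\|\bS\|_2$ with VSC $O((r/\epsilon)\log(D/\delta))$. Our proof covers this range too. For $t>1$, the choice $\theta=n/4$ gives $\Prob[W>t]\le2e^{-nt/8}$, so $n\ge8(r/\epsilon)\ln(2/\delta)$ suffices.
\end{remark}

\section{Conclusion and Future Work}

Convexity reduces the guarantee for the graph ruler estimator to the estimation of one variance, and the resulting VSC does not depend on the diameter. Two questions raised in \cite{MM20} are not settled by this argument.

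\begin{enumerate}
\item At ESC $O(\sqrt D)$ and constant $\delta$, the lower bound of \cite{MM20} is $\Omega(d^2/(D\epsilon^2))$, while Theorem \ref{thm:main} gives $O(d^2/\epsilon^2)$. Which is correct for general graphs? At $\bS=\mathbf I$, Algorithm \ref{alg:est} has mean squared Frobenius error greater than $d^2/n$ by Proposition \ref{prop:tight}. This suggests that progress requires working with the spectral norm directly.
\item How much does the VSC drop when more coordinates are read? Our proof allows arbitrary dependence between the entry errors, so it cannot detect the gain from averaging over many pairs.
\end{enumerate}

\end{document}
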